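# A dimension barrier for Bayes density estimation with isotropic kernel mixtures on compact subsets of manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Consistency theorems for kernel mixtures on a compact metric space assume a kernel that approximates continuous densities. We ask when such a kernel can be built from the distance. The sample space is any closed subset of a compact $d$-dimensional submanifold of a Euclidean space, with any base probability of full support. The components are centered in the sample space and share one bounded nonincreasing function of the distance. For $d=1$, the Laplace kernel gives strong consistency at all continuous densities on all such spaces, under priors with full support and a tail condition. For $d=2$, an explicit two-parameter kernel does the same, but no continuous location-scale kernel with polynomial decay does. For $d\ge3$, we construct one sample space and one positive Lipschitz density that is at positive $L_1$ distance from all these mixtures, whatever function of the distance is used. Gaussian kernels, which include the von Mises-Fisher and complex Watson kernels, fail on every Ahlfors regular space of dimension strictly between $d-1$ and $d$. In the negative cases weak consistency also fails, for priors that satisfy a sieve condition and have the uniform density in their Kullback–Leibler support.

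**Keywords** Nonparametric Bayes · Density estimation · Posterior inconsistency · Isotropic kernel · Maximum principle · Hypersphere · Shape space

## 1 Introduction

On a metric space with no further structure, the natural kernel is a decreasing function of the distance from a location, normalized to be a density. The von Mises-Fisher kernel for directions and the complex Watson kernel for shapes both have this form. This article studies the spaces on which mixtures of such kernels can estimate a density.

Following Schwartz (1965), proofs of posterior consistency usually start by placing the true density in the Kullback–Leibler (KL) support of the prior. Wu and Ghosal (2008) do so for many Euclidean kernels. Bhattacharya and Dunson (2010, 2012) treat an arbitrary compact metric space $M$ with an arbitrary base measure $\lambda$. The later paper, referred to below as BD, lets the kernel depend on a parameter $\mathcal K$ in any Polish space, common to all components. Its assumption **A2** requires that, for each continuous $f$, the integral $\int K(m;\mu,\mathcal K)f(\mu)\lambda(d\mu)$ be uniformly close to $f(m)$ for suitable $\mathcal K$. BD verify this on the sphere and the planar shape space, where a transitive group of isometries is available.

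Later work has extended the theory in several directions. Lin et al. (2017) treat Stiefel manifolds. Binette and Guillotte (2018) obtain strong consistency at bounded densities on compact metric spaces, given suitable approximating operators. Berenfeld et al. (2022) obtain rates near an unknown smooth manifold. Bariletto and Walker (2026) remove most prior restrictions for Gaussian mixtures on the line, given KL support. These results do not say whether a kernel built from the distance can have the approximation property on a general sample space.

We answer this for closed subsets of manifolds, and the answer changes twice with the dimension. Theorem 1 gives kernels that work on every closed subset of a curve or a surface. Theorem 2 shows that on surfaces a bandwidth alone does not suffice, for continuous kernels with polynomial decay. Theorem 3, the main result, shows that from dimension three onward no choice of parameter space suffices. Even a nonparametric prior on the decreasing function itself is inconsistent on a certain fixed space. Theorem 4 shows that the kernels used by BD already fail on familiar sets, such as the middle-thirds Cantor set and the Koch curve.

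Unlike the example of Barron et al. (1999), these failures of strong consistency hold for every prior. The closest obstruction we know is due to Davies (1971), who built a compact metric space with two distinct probabilities that agree on all balls. On that space a nonzero bounded function is orthogonal to all our kernels. The differentiation theorem rules this out in a manifold, and signed combinations of radial functions are dense in Euclidean space under weak conditions (Pinkus 2005). The obstruction found here comes instead from the positivity of the weights and the shared kernel shape.

All proofs are in the Appendix.

## 2 Consistency and inconsistency theorems on compact metric spaces

### 2.1 Density model

Let $\mathcal X$ be a compact smooth $d$-dimensional submanifold, without boundary, of a Euclidean space. Let $\rho$ be the Euclidean distance and $B(\mu,r)$ the closed ball. A *sample space in* $\mathcal X$ is a pair $(M,\lambda)$, where $\lambda$ is a probability on $\mathcal X$ with support $M$. Every compact subset of $\mathbb R^d$ lies in a flat part of some such $\mathcal X$. Densities are taken with respect to $\lambda$, the uniform density is $1$, and $\|\cdot\|$ is the $L_1(\lambda)$ norm.

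A *profile* is a bounded nonincreasing function $g:[0,\infty)\to[0,\infty)$ that does not vanish identically on $(0,\infty)$. It defines the isotropic kernel and mixture
$$
K(m;\mu,g)=\frac{g(\rho(m,\mu))}{Z(\mu)},\qquad f(m;P,g)=\int_MK(m;\mu,g)P(d\mu),\tag{1}
$$
where $Z(\mu)=\int g(\rho(m,\mu))\lambda(dm)>0$ and $P$ is a probability on $M$. We write $K(E;\mu)$ for the probability that the kernel gives to a set $E$.

A prior on $(P,g)$ induces a prior $\Pi$ on densities. The data $X_1,X_2,\dots$ are independent with density $f_0$. We use the following conditions.

**B1** The uniform density is in the KL support of $\Pi$.

**B2** There are sets of densities $\mathcal D_n$ such that $n^{-1}\log\Pi(\mathcal D_n^c)\to-\infty$ and, for each $\epsilon>0$, $\mathcal D_n$ is covered by $e^{o(n)}$ sets of $L_1$ diameter at most $\epsilon$.

By Theorem 2 of BD, their assumptions **A5**–**A9** imply **B2**: build the sieve with an exponent slightly larger than the one in **A9**. The next result is known (Ghosal et al. 1999; BD, Proposition 2).

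**Proposition 1** *If **B2** holds and $f_0$ is in the KL support of $\Pi$, the posterior is strongly consistent at $f_0$. That is, each $L_1$ neighborhood of $f_0$ has posterior probability tending to one almost surely.*

Three families of profiles will appear, each with a measure of precision $\phi$:
$$
g(t)=e^{-\kappa t},\qquad \kappa>0,\quad\phi=\kappa;\tag{2}
$$
$$
g(t)=\log\{1+\max(\kappa t,1/\tau)^{-3}\},\qquad\kappa,\tau\ge1,\quad\phi=\kappa\tau;\tag{3}
$$
$$
g(t)=e^{-\kappa t^2},\qquad\kappa>0,\quad\phi=\kappa.\tag{4}
$$

**B3** For some $c>0$ and $\alpha>d$, the prior probability of $\{\phi>t\}$ is at most $\exp(-ct^\alpha)$ for all large $t$.

**Lemma 1** *For each of the families (2)–(4), on any sample space in $\mathcal X$, **B3** implies **B2**.*

### 2.2 Consistency in dimensions one and two

**Theorem 1** *Use the family (2) if $d=1$ and the family (3) if $d=2$. Let $(M,\lambda)$ be any sample space in $\mathcal X$, and let the joint prior on $P$ and the kernel parameters have full support. Then every continuous density $f_0$ is in the uniform support and the KL support of $\Pi$. If **B3** also holds, the posterior is strongly consistent at $f_0$.*

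No regularity of $M$ or $\lambda$ is required. A Dirichlet process with base measure $\lambda$, together with an independent full-support prior satisfying **B3**, is admissible. The proof does not pass through **A2**. It builds the mixing distribution from an equilibrium measure, by the classical method of Gauss and Frostman (see Landkof 1972). For the Laplace kernel on the line, these measures are the weightings used in the theory of magnitude (Leinster 2013).

### 2.3 Inconsistency in higher dimensions

Define
$$
\Delta_r(P,g)=\int_MK(M\setminus B(\mu,r);\mu)\,P(d\mu).
$$
We say that a family $\mathcal G$ of profiles has a *gap* on $(M,\lambda)$ if there are $r,\delta>0$ such that
$$
\|f(P,g)-1\|+\Delta_r(P,g)\ge\delta\quad\text{for all }P\text{ and all }g\in\mathcal G.\tag{5}
$$
Thus narrow kernels cannot be mixed to give a nearly uniform density.

**Proposition 2** *Suppose that $\lambda$ has no atoms and $\mathcal G$ has a gap. Then there are a strictly positive Lipschitz density $f_0$ and a weak neighborhood $U$ of $f_0$ with the following properties.*

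*(a) $\inf\{\|f(P,g)-f_0\|:P,\ g\in\mathcal G\}>0$.*

*(b) For every prior on these mixtures that satisfies **B1** and **B2**, $\Pi(U\mid X_1,\dots,X_n)\to0$ almost surely under $f_0$.*

By (a), a fixed $L_1$ neighborhood of $f_0$ has posterior probability zero under every prior, including priors that depend on the sample size. It also follows that **A2** of BD fails for every parametrization of $\mathcal G$.

**Theorem 2** *Let $d\ge2$, and let $g$ be a continuous profile with $g(t)=O(t^{-a})$ as $t\to\infty$ for some $a>0$. Then $\{g(\kappa\,\cdot):\kappa>0\}$ has a gap on some non-atomic sample space in $\mathcal X$.*

In particular, the parameter $\tau$ in (3) cannot be held fixed. The space in Theorem 2 depends on $g$, and by Theorem 1 no single space in a surface gives a gap for the family of all profiles. In dimension three such a space exists.

**Theorem 3** *Let $d\ge3$. There is a non-atomic sample space in $\mathcal X$ on which the family of all profiles has a gap. Hence the conclusions of Proposition 2 hold there, with one density $f_0$, for the class of all mixtures (1).*

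The dimension enters through the mean of $t^{-1/2}$ over chord lengths $t$ of the unit sphere in $\mathbb R^3$. This mean is $2^{3/2}/3<1$, which reflects the classical failure of the maximum principle for that Riesz kernel. We use it to show that, on an isolated pair of concentric spheres of a suitable size, every kernel overweights the inner sphere.

The main difficulty is that a free profile can spread its mass over arbitrarily many scales and average out a defect at any one of them. We therefore let the local dimension of $\lambda$ vary with position and add heavy-tailed fluctuations across scales. For every sufficiently narrow profile, a single unfavorable scale then dominates on a fixed fraction of the space.

*Remark 1* These results concern the form (1). Kernels of other forms can always approximate. For example, $\sum_i\psi_i(m)\psi_i(\mu)/\int\psi_i\,d\lambda$ does so when $\{\psi_i\}$ is a fine continuous partition of unity on $M$.

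## 3 Application to unit hypersphere

On $S^d$ with the chord distance, the von Mises-Fisher kernel is proportional to $\exp\{-\mathcal K\rho^2(m,\mu)/2\}$. Normalized on a sample space, it is the family (4). For this family no special construction is needed.

Call $(M,\lambda)$ *Ahlfors $s$-regular* if $ct^s\le\lambda(B(m,t))\le Ct^s$ for some $c,C>0$, all $m\in M$ and all $0<t\le1$.

**Theorem 4** *For any $\mathcal X$, the family (4) has a gap on every Ahlfors $s$-regular sample space in $\mathcal X$ with $d-1<s<d$.*

Examples, with their self-similar measures, are the middle-thirds Cantor set ($d=1$), the Koch curve and the Sierpiński gasket and carpet ($d=2$), and the Menger sponge ($d=3$). Their bi-Lipschitz images in $S^d$ also qualify. The proof borrows from Kirchheim and Preiss (2002) the use of analyticity of a Gaussian convolution.

**Corollary 1** *Let $(M,\lambda)$ be an Ahlfors $s$-regular sample space in $S^d$ with $d-1<s<d$. Use von Mises-Fisher kernels normalized on $M$, any prior on $P$, and an independent Weibull prior on the precision with shape greater than $d$. Then, at some positive Lipschitz density, the posterior probability of some weak neighborhood tends to zero almost surely.*

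Indeed, **B1** holds because the kernel tends uniformly to $1$ as $\kappa\to0$, and **B2** follows from Lemma 1.

## 4 Planar shape space

The space $\Sigma_2^k$ of planar shapes of $k$ landmarks has dimension $2k-4$. The map $[w]\mapsto ww^*$ embeds it in the Hermitian matrices and induces the extrinsic distance $d_E$. The complex Watson kernel is proportional to $\exp(-\mathcal Kd_E^2/2)$, so the preceding theorems apply.

**Corollary 2** *For $k=3$, the family (3), with a full-support prior satisfying **B3**, is strongly consistent at every continuous density on every sample space in $\Sigma_2^k$. For each $k\ge4$, there are a sample space in $\Sigma_2^k$ and a positive Lipschitz density at which no prior on the mixtures (1) is strongly consistent. For $k\ge3$, Corollary 1 holds on $\Sigma_2^k$ with complex Watson kernels and $d=2k-4$.*

## 5 Summary and future work

A family of profiles gives strong consistency at all continuous densities on all sample spaces in a manifold, for suitable priors, if and only if the dimension is at most two. In dimension two, the additional kernel parameters allowed by BD achieve what a continuous location-scale kernel with polynomial decay cannot. In higher dimensions, any general theorem for the model (1) must restrict the sample space.

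The spaces in Theorems 2 and 3 are Cantor sets, and we have not optimized the gaps. We do not know whether Theorem 3 holds with a connected space. Anisotropic kernels, and mixtures in which each component has its own bandwidth, are not covered.

## 6 Appendix

Positive constants $c,C$ may change from line to line.

### 6.1 Proof of Lemma 1

Let $t\ge1$. On $\{\phi\le t\}$, and for distances up to the diameter of $\mathcal X$, $\log g$ is $Ct$-Lipschitz in the distance and $C$-Lipschitz in the parameters. For (3) this follows from
$$
|x\varphi'(x)|\le3\min\{1,\varphi(x)\},\qquad\varphi(x)=\log(1+x^{-3}).\tag{6}
$$
If two unnormalized log kernels differ by at most $\epsilon$, the ratio of the normalized kernels lies in $[e^{-2\epsilon},e^{2\epsilon}]$. For a fixed $L_1$ accuracy we may therefore move $P$ to a net of $O(t^d)$ points, and the parameters to a grid of $O(t^2)$ points. A probability simplex with $J$ vertices has $\ell_1$ entropy $O(J)$, so the mixtures with $\phi\le t$ have entropy $O(t^d)$. Taking $t=n^{2/(\alpha+d)}$ gives **B2**. □

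### 6.2 Proof of Theorem 1

Fix $\epsilon>0$ and let $g$ be the profile with $\kappa=1$. We claim that, for every nonzero finite measure $Q$ with compact support $S\subset\mathbb R^d$,
$$
\sup_{x\in\mathbb R^d}\int g(|x-y|)Q(dy)\le(1+\epsilon)\sup_{x\in S}\int g(|x-y|)Q(dy),\tag{7}
$$
provided that $\tau$ is large when $d=2$.

The integral is continuous in $x$ and vanishes at infinity. For $d=1$ it is convex on each component of $S^c$, which proves (7). For $d=2$, $\varphi(e^u)$ is convex in $u$, so $\varphi(|x|)$ is subharmonic off the origin. The integral is thus subharmonic where $\operatorname{dist}(x,S)>1/\tau$, and its maximum is attained within $1/\tau$ of $S$. By (6), the Lipschitz constant of $\log g$ is at most
$$
3\max\{\tau^{1/2},\ \tau/\varphi(\tau^{-1/2})\}=o(\tau).
$$
This proves (7). Fix such a $\tau$.

Minimize $\iint g(\kappa\rho(m,\mu))Q(dm)Q(d\mu)$ over probabilities $Q$ on $M$. A minimizer exists by compactness. Perturbing it toward a point mass shows that its potential is everywhere at least the minimum value. Integrating against the minimizer shows equality on its support. After rescaling we obtain a measure $Q_\kappa$ such that
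$$
V_\kappa(m):=\int g(\kappa\rho(m,\mu))Q_\kappa(d\mu)\ge1\ \text{ on }M,\qquad V_\kappa=1\ \text{ on }\operatorname{supp}Q_\kappa.
$$
A set of diameter at most $2/\kappa$ has $Q_\kappa$-mass at most $1/g(2)$. Hence $Q_\kappa(B(m,t/\kappa))\le Ct^d$ for $t\ge1$. Summing over dyadic shells gives, uniformly in $m$ and $\kappa$,
$$
\int_{\kappa\rho(m,\mu)>\Lambda}g(\kappa\rho(m,\mu))Q_\kappa(d\mu)\le C/\Lambda,\qquad\Lambda\ge1.\tag{8}
$$

Project the restriction of $Q_\kappa$ to $B(m,\Lambda/\kappa)$ onto the tangent space at $m$. As $\kappa\to\infty$, this changes distances by factors tending uniformly to one. Since $g$ is positive and continuous, (7) bounds the contribution of this ball to $V_\kappa(m)$ by $1+\epsilon+o(1)$. With (8), we get $\limsup_\kappa\sup_MV_\kappa\le1+\epsilon$.

Put $\tilde f(m)=\int g(\kappa\rho(m,\mu))f_0(\mu)Q_\kappa(d\mu)$. By (8) and uniform continuity of $f_0$, $\tilde f-f_0V_\kappa\to0$ uniformly. Moreover $\tilde f/\int\tilde f\,d\lambda$ is the mixture (1) with $P\propto Zf_0Q_\kappa$. As $\epsilon$ is arbitrary, $f_0$ is a uniform limit of mixtures.

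The kernel is jointly continuous, so the mixture depends continuously, in the uniform norm, on $P$ and the parameters. Full support now gives uniform support. A density uniformly within $\epsilon/(1+\epsilon)$ of $(f_0+\epsilon)/(1+\epsilon)$ is at least $f_0/(1+\epsilon)$, so its KL divergence from $f_0$ is at most $\epsilon$. This gives KL support. Lemma 1 and Proposition 1 finish the proof. □

### 6.3 Proof of Proposition 2

We may take $\delta\le1$ in (5). Choose a finite $r/2$-net of $M$. Since $\lambda$ has no atoms, there is a Lipschitz function $\psi:M\to[0,1]$ that equals one near the net and has $a:=\int\psi\,d\lambda\le\delta^2/1000$. Let $\chi:M\to[0,1]$ be continuous, equal to one on the net and zero outside $\{\psi=1\}$. Then $c_1:=\inf_\mu\int_{B(\mu,r)}\chi\,d\lambda>0$. Monotonicity of $g$ gives
$$
\int\chi K(\cdot;\mu,g)\,d\lambda\ge c_1g(r)/Z(\mu)\ge c_1K(M\setminus B(\mu,r);\mu),
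$$
and hence $\int\chi f(P,g)\,d\lambda\ge c_1\Delta_r(P,g)$.

Let $f_0$ be the density proportional to $1-(1-c_1\delta/16)\psi$, and let $U=\{f:\int\chi f\,d\lambda<c_1\delta/4\}$. Since $f_0\le1/(1-a)$,
$$
\mathrm{KL}(f_0;1)\le2a,\qquad\|f_0-1\|\le4a,\qquad\int\chi f_0\,d\lambda\le c_1\delta/8.
$$
A mixture outside $U$ is at distance at least $c_1\delta/8$ from $f_0$. A mixture in $U$ has $\Delta_r<\delta/4$, so by (5) it is at distance at least $\delta/2$ from $f_0$. This proves (a).

For (b), note that
$$
\mathrm{KL}(f_0;f)\le2a+2\int\log_+(1/f)\,d\lambda\le2a+2\,\mathrm{KL}(1;f)+2\|f-1\|.
$$
By **B1** and Pinsker's inequality, $\Pi\{\mathrm{KL}(f_0;f)<3a\}>0$. Write $L_n(f)=\prod_{i\le n}(f/f_0)(X_i)$. The strong law, Fubini's theorem and Fatou's lemma give $\int L_n\,d\Pi\ge e^{-3an}$ eventually, almost surely.

Partition the mixtures in $U\cap\mathcal D_n$ into $e^{o(n)}$ sets of diameter at most $\delta/4$, and choose $f_i$ in the $i$th set. Every member of that set gives $\{f_i>f_0\}$ a probability at least $\delta/8$ larger than $f_0$ does. Hoeffding's inequality supplies a test with both error probabilities at most $e^{-n\delta^2/128}$. Almost surely, none of these tests rejects $f_0$ for large $n$.

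The expectation of $\int_UL_n\,d\Pi$ on the event of no rejection is at most $e^{-n\delta^2/128}+\Pi(\mathcal D_n^c)$. By Markov's inequality and the Borel–Cantelli lemma, $\int_UL_n\,d\Pi\le e^{-n\delta^2/200}$ eventually. Since $3a<\delta^2/200$, (b) follows. □

### 6.4 Two reductions

Let $\eta>0$ and let $M\subset\mathbb R^{d'}$ be compact, with $d'\le d$. Shrink $M$, map it into $\mathcal X$ by an exponential map, and divide the resulting distances by the shrinking factor. For a small enough factor this gives a metric on $M$ with
$$
e^{-\eta}|x-y|\le\rho(x,y)\le e^\eta|x-y|.\tag{9}
$$
The families in Theorems 2 and 3 are invariant under changes of scale. It therefore suffices to construct $(M,\lambda)$ in $\mathbb R^2$ and $\mathbb R^3$ respectively, together with $\eta>0$, so that a gap holds for every metric satisfying (9).

**Lemma 2** *Let $G^\circ\subset G\subset M$ with $\lambda(G^\circ)=\omega\lambda(G)$, and let $0<\gamma\le1-\omega$ and $\zeta\ge0$. Suppose that*
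$$
K(G^\circ;\mu)\ge(\omega+\gamma)K(G;\mu)\ \ (\mu\in G),\qquad K(G\cap B(\mu,r);\mu)\le\zeta\ \ (\mu\notin G).
$$
*Then $\|f(P,g)-1\|+\Delta_r(P,g)\ge\gamma\lambda(G)-\zeta$ for every $P$.*

*Proof* The function $1_{G^\circ}-(\omega+\gamma)1_G$ is bounded by one in absolute value. Its mean is $-\gamma\lambda(G)$ under $\lambda$ and at least $-\zeta-\Delta_r$ under $f(P,g)$. □

### 6.5 Proof of Theorem 2

Normalize $g(0)=1$. Let $\xi$ be the distance from a fixed point of the unit circle to a uniform point on it, and put $\bar g(s)=Eg(s\xi)$. We claim that $\bar g(s)<g(s)<1$ for some $s>0$.

Suppose not, and write $\{g=1\}=[0,s_*]$. Then $\bar g\ge g$ on $(s_*,\infty)$. If $s_*>0$, continuity gives $\bar g(s_*)=1$, which is impossible because $\xi>1$ with positive probability. So $\bar g\ge g$ on $(0,\infty)$. Iteration gives $g(s)\le Eg(se^{S_n})$, where $S_n$ is a random walk with steps distributed as $\log\xi$. These steps have mean zero and finite positive variance. By the central limit theorem the right side tends to $1/2$. This contradicts $g(0+)=1$ and proves the claim.

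Let $A$ consist of the origin and the vertices of a regular $(N-1)$-gon on the unit circle. By the claim and Riemann approximation, there are $N$, $\gamma>0$ and $0<s_0<s_1$ such that
$$
\frac{g(s|y|)}{\sum_{x\in A}g(s|x-y|)}\ge\frac1N+2\gamma\qquad(y\in A,\ s_0\le s\le s_1).\tag{10}
$$
For $y=0$ this uses $g(s)<1$, and for a vertex it uses $\bar g(s)<g(s)$.

For small $q>0$, let $M_q=\{\sum_{j\ge0}q^ja_j:a_j\in A\}$, with independent uniform digits. A $j$-cell is obtained by fixing $a_0,\dots,a_{j-1}$. Suppose that $\kappa q^j\in[s_0,s_1]$ and that $\mu$ lies in the $j$-cell $\Gamma$.

The points that first differ from $\mu$ in digit $j-i$ have mass at most $N^i\lambda(\Gamma)$ and are at distance at least $cq^{j-i}$ from $\mu$. Thus
$$
\int_{M_q\setminus\Gamma}g(\kappa\rho(x,\mu))\lambda(dx)\le C\lambda(\Gamma)\sum_{i\ge1}(Nq^a)^i=o(\lambda(\Gamma))\qquad(q\to0).
$$
For $x\in\Gamma$, the difference between $\kappa\rho(x,\mu)$ and $\kappa q^j|a_j(x)-a_j(\mu)|$ tends uniformly to zero as $q,\eta\to0$. By (10), we can fix $q$ and $\eta$ so that the kernel, conditioned on $M_q$, gives $\{a_j=0\}$ probability at least $1/N+\gamma$.

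Choose $L$ with $q^{1/L}\ge s_0/s_1$. Let $M$ be the union of translates of $q^{l/L}M_q$, $0\le l<L$, at mutual distances greater than $2$ and each of mass $1/L$.

If $\kappa\ge s_1$, then $\kappa q^{j+l/L}\in[s_0,s_1]$ for some $j\ge0$ and $l$. Apply Lemma 2 with $G$ the $l$th copy, $G^\circ=G\cap\{a_j=0\}$, $r\le1$ and $\zeta=0$. It bounds the left side of (5) below by $\gamma/L$. If $\kappa<s_1$, the kernels are uniformly bounded, so $\Delta_r\ge1/2$ for a small fixed $r$. □

### 6.6 Proof of Theorem 3

We choose, in this order, a small $\eta\le1/40$, a large $N$ that is the cube of an even integer, large integers $j_0$ and $k_0$, and a small $r$. None depends on $g$ or $P$. Set
$$
\epsilon=\eta^{10},\qquad b=0.02,\qquad R=1.019,\qquad r_u=e^{-u\eta}.
$$
Constants $C_0$ are absolute. Constants $c,C$ may depend on $\eta,N,j_0$, but not on $k_0,g,P$. The symbol $\zeta$ denotes bounds, independent of $g$ and $P$, that tend to zero as $k_0\to\infty$.

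**Step 1: the scales.** Let $\theta=(p,\theta_1,\theta_2)$ be uniform on $\Theta=[\frac12,\frac12+2\eta]\times[0,1]^2$, and give $\Theta$ the maximum norm. For integers $u\ge1$ and real $t\ge0$ put
$$
U_u=2\operatorname{dist}(\theta_1+u\theta_2,\mathbb Z),\qquad W_u=\min(U_u^{-2},u^4),\qquad\Phi_\theta(t)=e^{-pt}\sup_{u\ge1}W_ue^{-|t-u\eta|/4}.
$$
The $U_u$ are uniform on $[0,1]$ and pairwise independent. The difference quotients of $\log\Phi_\theta$ lie in $[-4/5,-1/5]$, and
$$
\tfrac12e^{-pt}\le\Phi_\theta(t)\le C(1+t)^4e^{-pt}.
$$
For $j\ge1$ define $T_j(\theta)$ by $\Phi_\theta(T_j)=N^{-j}$. Then $\frac54\log N\le T_{j+1}-T_j\le5\log N$ and $T_j\le Cj$.

The function $\log W_u$ is $8u^3$-Lipschitz in $\theta$, and the supremum defining $\Phi_\theta(t)$ is attained at some $u\le C(1+t)$. Therefore
$$
|\log\Phi_\theta(t)-\log\Phi_{\theta'}(t)|\le C(1+t)^3|\theta-\theta'|,\qquad|T_j(\theta)-T_j(\theta')|\le Cj^3|\theta-\theta'|.\tag{11}
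$$

**Step 2: the space.** Let $\Sigma$ consist of the $N/2$ points of the unit sphere in $\mathbb R^3$ with heights $(4i-2)/N-1$ and longitudes $2\pi i\sqrt2$, for $1\le i\le N/2$. By Weyl's equidistribution theorem, their empirical distribution tends to the uniform distribution as $N\to\infty$. Put $A=\Sigma\cup b\Sigma$. Comparing heights shows that $A$ is $4b/N$-separated and has at most $C_0(1+Nt)$ points in any ball of radius $t$.

Divide each side of $\Theta$ into $N^{1/3}$ equal parts, label the $N$ boxes by $A$, and repeat inside each box. A sequence $(a_0,a_1,\dots)$ in $A$ then determines a point $\theta\in\Theta$, which is uniform when the digits are independent and uniform. Sequences that share their first $j$ digits have parameters within $2^{-j}$ of each other.

Let $s_j$ be $e^{-T_j}$, evaluated at the center of the box labeled $a_0,\dots,a_{j-1}$. By (11), if $j_0$ is large, then for all $j\ge j_0$,
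$$
|\log s_j+T_j(\theta)|\le\eta,\qquad s_{j+1}\le2N^{-5/4}s_j,\qquad s_j\le1/10.\tag{12}
$$
Choose $N^{j_0}$ points $x_0(a_0,\dots,a_{j_0-1})\in\mathbb R^3$ at mutual distances at least $3$. Let $M$ be the set of all points
$$
x=x_0(a_0,\dots,a_{j_0-1})+\sum_{j\ge j_0}s_ja_j,
$$
and let $\lambda$ be the law of $x$ under independent uniform digits. Let $\rho$ be any metric satisfying (9).

For $j\ge j_0$, a *$j$-cell* is obtained by fixing $a_0,\dots,a_{j-1}$. It has mass $N^{-j}$, *radius* $s_j$, and a *center* $\bar x$ given by the partial sum. Its $N$ subcells lie within $4N^{-5/4}s_j$ of the points $\bar x+s_ja$, $a\in A$. For large $N$ this gives the following separation properties.

- Points that first differ in digit $i\ge j_0$ are at distance at least $bs_i/N\ge e^{-Ci}$.
- Distinct $j_0$-cells are at distance at least $2$.
- For $j>j_0$, a $j$-cell is at distance at least $s_j/\epsilon$ from the rest of $M$.

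In particular, $M$ is a Cantor set, $\lambda$ is non-atomic with support $M$, and each $\mu\in M$ has well-defined parameters $\theta(\mu)$ and $p(\mu)$. We claim that
$$
ce^{-p(\mu)t}\le\lambda(B(\mu,e^{-t}))\le C_0\Phi_{\theta(\mu)}(t),\qquad t\ge0.\tag{13}
$$

For the upper bound, if $e^{-t}>s_{j_0}$, the ball lies in a $j_0$-cell, whose mass is $\Phi(T_{j_0})\le e^\eta\Phi(t)$. If $s_{j+1}<e^{-t}\le s_j$, the ball lies in a $j$-cell and meets at most $C_0(1+Ne^{-t}/s_j)$ subcells. Its mass is then at most
$$
C_0\{\Phi(T_{j+1})+\Phi(T_j)e^{T_j-t}\}\le C_0\Phi(t),
$$
by (12) and the bounds on the slope of $\log\Phi$.

For the lower bound, take the first $j\ge j_0$ with $8s_j\le e^{-t}$. The ball contains the $j$-cell of $\mu$. Either $j=j_0$, or $N^{-j}=\Phi(T_{j-1})/N\ge cs_{j-1}^{p(\mu)}\ge ce^{-p(\mu)t}$. This proves (13).

**Step 3: wide profiles.** Fix a profile $g$. For $p>0$ put
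$$
w_p(u)=g(r_u)r_u^p,\qquad w_p^*=\max_{u\ge1}w_p(u),
$$
and let $u_p$ be the least maximizer. It is nonincreasing in $p$. From $w_q(u)\le w_q(u_q)$ we get
$$
w_p(u)\le w_p^*\exp\{-\eta(p-q)(u-u_q)\},\qquad p,q>0.\tag{14}
$$
Define the shells $S_1(\mu)=\{x:\rho(x,\mu)>r_1\}$ and $S_u(\mu)=\{x:r_u<\rho(x,\mu)\le r_{u-1}\}$ for $u\ge2$. By (13),
$$
I_u(\mu):=\int_{S_u(\mu)}g(\rho(x,\mu))\lambda(dx)\le C_0g(r_u)\Phi_{\theta(\mu)}(u\eta)\le Cu^4w_{p(\mu)}(u),\qquad Z(\mu)\ge cw^*_{p(\mu)}.\tag{15}
$$

Put $p_0=\frac12+\eta$, and suppose first that $u_{p_0}\le2^{k_0}$. Fix a $j_0$-cell $D$ on which $p\ge p_0+\eta/2$. For $\mu\in D$ and $u\ge2^{k_0}$, (14) and (15) give
$$
K(S_u(\mu);\mu)\le Cu^4\exp\{-\eta^2(u-2^{k_0})/2\}.
$$
Hence $K(B(\mu,r);\mu)\le1/2$ on $D$ if $r<1$ is small enough, depending on $k_0$. It follows that $P(D)\le2\Delta_r$ and $\int_Df\,d\lambda\le3\Delta_r$. Thus $\|f-1\|+3\Delta_r\ge N^{-j_0}$, which gives (5) in this case.

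From now on assume that $u_{p_0}>2^{k_0}$.

**Step 4: a window of scales.** Call $p\in[\frac12,p_0]$ *regular* if, for each $l\ge k_0$, the inequality $u_q>2^l$ holds either for all or for none of the $q$ with $|q-p|\le2\cdot2^{-l/4}$. By monotonicity of $u_q$, each $l$ excludes a set of length at most $4\cdot2^{-l/4}$. For large $k_0$, the regular values therefore have measure at least $\eta/2$.

Let $p$ be regular, $l\ge k_0$ and $|p'-p|\le2^{-l/4}$. Applying (14) to $p'$, with $q=p'\pm2^{-l/4}$, gives
$$
\frac{w_{p'}(u)}{w^*_{p'}}\le\exp\{-\tfrac\eta2\max(u,2^l)^{3/4}\}\quad\text{if }\ 2u\le2^l<u_p\ \text{ or }\ u_p\le2^l\le u/2.\tag{16}
$$
Define $k=k(p)\ge k_0$ by $2^k<u_p\le2^{k+1}$, and let $J=\{u:2^{k-1}<u<2^{k+2}\}$. Using (16) with $l=k$ and $l=k+1$, we obtain
$$
\sum_{u\notin J}u^4\{w_{p'}(u)/w^*_{p'}\}^{1/2}\le\zeta\qquad\text{if }|p'-p|\le2^{-k}.\tag{17}
$$

**Step 5: one dominant scale.** This step combines a discrete form of Ekeland's (1974) principle with the dominance of the largest term in a heavy-tailed sum (Darling 1952).

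Fix a regular $p$ and write $w=w_p$. Multiplying $g$ by a constant, which leaves the kernel unchanged, assume that $\sum_u\sqrt{w(u)}=1$. Call $v$ a *contact index* if
$$
w(u)\le w(v)e^{\eta^2|u-v|}\quad\text{for all }u.\tag{18}
$$
Given $u$, a maximizer $v$ of $w(v)e^{-\eta^2|u-v|}$ is a contact index, by the triangle inequality. It also satisfies $w(u)\le w(v)e^{-\eta^2|u-v|}$. Summing square roots over $u$ shows that the sum of $\sqrt{w(v)}$ over contact indices is at least $c$.

Let $\mathcal V$ be the set of contact indices $v\in J$ with $w(v)\ge v^{-3}$. By (17), for large $k_0$ we still have $\sum_{v\in\mathcal V}\sqrt{w(v)}\ge c$. Put
$$
\tilde w(v)=\sum_uw(u)e^{-\eta|u-v|/4},\qquad Y_v=\sum_{v'\ne v}\tilde w(v')W_{v'}.
$$
Then $\sum_v\sqrt{\tilde w(v)}\le C$. For uniform $U$ we have $E\min(1,xU^{-2})\le2\sqrt x$. Pairwise independence therefore gives, with probability taken over $(\theta_1,\theta_2)$,
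$$
\Pr(Y_v>y\mid U_v)\le2\sum_{v'}\sqrt{\tilde w(v')/y}\le\tfrac12
$$
for a constant $y\ge1$ depending only on $\eta$.

For $v\in\mathcal V$, let $\xi_v$ be the least number that is at least $y/\{\epsilon w(v)\}$ and satisfies
$$
(r_v/R)^pR^{-1/4}\xi_v=N^{-j}\quad\text{for some integer }j.
$$
Then $1\le\xi_v\le C/w(v)\le Cv^3$. For large $k_0$ it follows that $e^\eta\xi_v\le v^4$ and $c2^k\le j\le C2^k$. The event
$$
E_v=\{\xi_v\le U_v^{-2}\le e^\eta\xi_v,\ Y_v\le y\}
$$
has probability at least $c\sqrt{w(v)}$. On this event, $W_v=U_v^{-2}$ and
$$
\max(1,Y_v)\le y\le\epsilon w(v)W_v.\tag{19}
$$
The events $E_v$ are disjoint, since (19) forces $Y_{v'}>y$ for $v'\ne v$. Their union thus has probability at least $c$.

On $E_v$, (19) also gives $W_{v'}e^{-\eta|v-v'|/4}\le\epsilon W_v$ for $v'\ne v$. So the supremum defining $\Phi_\theta(v\eta+\log R)$ is attained at $v$, and this value of $\Phi_\theta$ lies in $[N^{-j},e^\eta N^{-j}]$. Consequently
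$$
|T_j(\theta)-v\eta-\log R|\le5\eta,\qquad w(v)W_v\le2g(r_v)N^{-j}.\tag{20}
$$

Call $x\in M$ *marked* if $p(x)$ is regular and $\theta(x)$ belongs to one of the corresponding events $E_v$. Let $G$ be the union, over marked $x$, of the $k(p(x))^2$-cell containing $x$. By Fubini's theorem, $\lambda(G)\ge c$. Cells are nested or disjoint, so $G$ is the disjoint union of the maximal cells of this collection. For each maximal cell, fix a marked point that generates it.

**Step 6: localization.** Let $D$ be a maximal cell. Let $\theta,p,k,v,j$ belong to its marked point, and normalize $g$ as in Step 5. For large $k_0$ we have $j_0<k^2<j$.

Take any $\mu\in D$, and let $\Gamma$ be its $j$-cell, with radius $s$. Since $|\theta(\mu)-\theta|\le2^{-k^2}$, (11), (12) and (20) give, for large $k_0$,
$$
|\log(sR/r_v)|\le7\eta,\qquad\Phi_{\theta(\mu)}(u\eta)\le2\Phi_\theta(u\eta)\quad(u\in J).\tag{21}
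$$
Regularity gives $u_{p(\mu)}\le2^{k+1}$, and hence $w^*_{p(\mu)}\le2$. By (15) and (17), $\sum_{u\notin J}I_u(\mu)\le1$ for large $k_0$.

For $u\in J$, (15) and (21) give
$$
I_u(\mu)\le C_0w(u)\sum_{v'}W_{v'}e^{-\eta|u-v'|/4}.
$$
If such a shell meets $F=\{x:\rho(x,\mu)\notin(2\epsilon s,s/\epsilon)\}$, then $\eta|u-v|\ge\log(1/\epsilon)-1$. We use (18) for the term $v'=v$, and then (19) and (20), to obtain
$$
\begin{aligned}
\int_Fg(\rho(x,\mu))\lambda(dx)&\le C_0w(v)W_v\sum_{\eta|u-v|\ge\log(1/\epsilon)-1}e^{-\eta|u-v|/5}+C_0Y_v+1\\
&\le C_0(\epsilon^{1/5}/\eta+\epsilon)\,w(v)W_v\ \le\ C_0\,\eta\,g(r_v)N^{-j}.
\end{aligned}\tag{22}
$$
By the separation properties, $F$ contains $M\setminus\Gamma$.

**Step 7: the inner sphere is overweighted.** Let $\Gamma^\circ$ and $\Gamma'$ be the halves of $\Gamma$ on which $a_j\in b\Sigma$ and $a_j\in\Sigma$ respectively. Put
$$
h(x)=g(\rho(x,\mu))/g(r_v),\qquad t=|x-\mu|/s,
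$$
and let $h^\circ$ and $h'$ be the $\lambda$-averages of $h$ over the two halves. From (9), (18) and (21),
$$
h\ge1\ \text{ if }t\le Re^{-8\eta},\qquad h\le e^{C_0\eta\log(1/\epsilon)}(R/t)^{1/2}\ \text{ if }\epsilon\le t\le3.\tag{23}
$$
For the second bound, $x\in S_u(\mu)$ implies $h(x)\le e^{\eta^2|u-v|}(r_v/r_u)^p$, while $\eta(u-v)=\log(R/t)+O(\eta)$ and $|p-\frac12|\le\eta$. By (22), the points with $t<\epsilon$ contribute at most $C_0\eta$ to $h'$.

Center $\Gamma$ and rescale it by $1/s$. As $N\to\infty$, the normalized measures on its two halves converge weakly, uniformly over cells, to the uniform distributions on the spheres of radii $b$ and $1$. From a point of the unit sphere, the squared distance to a uniform point of the same sphere is uniform on $[0,4]$. From a point of either sphere, the squared distance to a uniform point of the other is uniform on $[(1-b)^2,(1+b)^2]$.

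Below, $o(1)$ denotes an error that can be made arbitrarily small, uniformly in $g$, $\Gamma$ and $\mu$, by choosing first $\eta$ and then $N$. If $\mu\in\Gamma'$, (23) gives
$$
h'\le R^{1/2}\,\frac{2^{3/2}}3+o(1)<0.96,\qquad h^\circ\ge\frac{R^2-(1-b)^2}{4b}-o(1)>0.97.
$$
If $\mu\in\Gamma^\circ$, put $h_0=g(s/2)/g(r_v)\ge1$. Monotonicity gives $h\ge h_0$ on $\Gamma^\circ$ and $h\le h_0$ on $\Gamma'$. With (23), this yields
$$
h^\circ\ge h_0,\qquad h'\le h_0\big[E\min\{1,(R/t)^{1/2}\}+o(1)\big],
$$
where $t^2$ is uniform on $[(1-b)^2,(1+b)^2]$. The expectation is less than one because $R<1+b$.

In both cases $h^\circ\ge0.97$ and $h'\le\vartheta h^\circ$, for an absolute constant $\vartheta<1$. The first inequality and (22) give $K(M\setminus\Gamma;\mu)\le C_0\eta$. Hence, for small $\eta$,
$$
K(\Gamma^\circ;\mu)\ge\frac{1-C_0\eta}{1+\vartheta}\ge\frac12+\gamma
$$
with an absolute constant $\gamma>0$.

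Let $G^\circ$ be the union, over the maximal cells $D$, of the inner halves of their $j$-cells. Then $\lambda(G^\circ)=\lambda(G)/2$, and $K(G^\circ;\mu)\ge\frac12+\gamma$ for every $\mu\in G$.

**Step 8: locations outside $G$.** Take $r\le r_{2^{k_0}}$ and $\mu\notin G$. Suppose that $S_u(\mu)$ meets $D\cap B(\mu,r)$, where $D$ is a maximal cell whose marked point has values $p$ and $k$. Then $u>2^{k_0}$.

Let $i<k^2$ be the first digit in which $\mu$ differs from the points of $D$. The separation properties give $i\ge j_0$ and $r_{u-1}\ge e^{-Ci}$, so $i\ge cu$. It follows that
$$
u\le Ck^2,\qquad|p(\mu)-p|\le2^{-cu}.
$$
Choose $l$ with $2u\le2^l<4u$. For large $k_0$ we have $k_0\le l\le k$ and $2^{-cu}\le2^{-l/4}$. By (15) and (16),
$$
K(S_u(\mu);\mu)\le Cu^4\exp(-\eta u^{3/4}/2).
$$
Summing over these shells gives $K(G\cap B(\mu,r);\mu)\le\zeta$.

Lemma 2 now yields $\|f-1\|+\Delta_r\ge\gamma c-\zeta$. This is at least $\gamma c/2$ once $k_0$ is large. Together with Step 3, this proves (5) for every profile. □

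### 6.7 Proof of Theorem 4

Suppose there is no gap. Then there are mixtures $f_n$, with precisions $\kappa_n$, such that $\|f_n-1\|+\Delta_{1/n}\to0$. Along a bounded subsequence of precisions we would have $\Delta_{1/n}\to1$, so $\kappa_n\to\infty$. The measure $\lambda$ is doubling. By the Hardy–Littlewood maximal inequality, there are points $m_n\in M$ at which the supremum of the averages of $|f_n-1|$ over centered balls tends to zero.

Apply the map $x\mapsto\kappa_n^{1/2}(x-m_n)$. Let $M_n$ be the image of $M$, and let $\lambda_n$ be $\kappa_n^{s/2}$ times the image of $\lambda$. In these coordinates $f_n$ becomes
$$
V_n(x)=\int e^{-|x-y|^2}Q_n(dy),
$$
where $Q_n$ is a positive measure on $M_n$. For $y\in M_n$ we have $V_n\ge e^{-4}Q_n(B(y,1))$ on $B(y,1)$. Regularity and the choice of $m_n$ then give
$$
Q_n(B(y,1))\le C\int_{B(0,|y|+1)}V_n\,d\lambda_n\le C(1+|y|)^s.
$$
Along a subsequence, $m_n\to m$, and $Q_n\to Q$ and $\lambda_n\to\nu$ vaguely. The growth bound makes $Q$ tempered and gives $V_n\to V:=e^{-|\cdot|^2}*Q$ locally uniformly.

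Both limit measures are carried by the tangent space $T\cong\mathbb R^d$ at $m$. We have $\nu(B(y,t))\le Ct^s$ for all $y$ and $t>0$. We also have $\nu(B(y,t))\ge ct^s$ when $y=0$ or $y\in\operatorname{supp}Q$, since these points are limits of points of $M_n$. By the choice of $m_n$, $V=1$ on $\operatorname{supp}\nu$.

By the mass distribution principle, $\operatorname{supp}\nu$ has Hausdorff dimension at least $s>d-1$. The zero set of a nonzero real analytic function on $\mathbb R^d$ has dimension at most $d-1$. Hence $V=1$ on all of $T$. The Fourier transform of the Gaussian has no zeros, so $Q$ is a positive multiple of Lebesgue measure on $T$.

Every unit ball in $T$ therefore has $\nu$-mass at least $c$. This gives $ct^d\le\nu(B(0,t))\le Ct^s$ for all large $t$, contradicting $s<d$. □
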